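\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}

\begin{document}

\title{Infinite Horizon Sparse Control of Nonautonomous Semilinear Parabolic Equations: Optimality Conditions and a Criterion for Shutdown in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Undiscounted infinite horizon control problems with a cost promoting sparsity in time are studied for semilinear parabolic equations. The nonlinearity may depend measurably on space and time. Its derivative is bounded below, but has no prescribed sign at the origin. For ball or box constraints around zero and any control region of positive measure, qualified optimality conditions with a bounded adjoint state are proved. If the linearization at zero is hyperbolic at infinity, then the adjoint state decays and every optimal control shuts down in finite time. Otherwise, for Baire generic feasible data no optimal control shuts down. This converse is proved for time independent nonlinearities with any sparsity weight, and for time dependent ones whose derivative is Lipschitz at the origin, if the product of the weight and the Lipschitz constant is small. Other convex constraints are covered under a stabilizability condition.
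\end{abstract}

\section{Introduction}
\label{S1}

This paper is concerned with the infinite horizon sparse control problem of Casas and Kunisch \cite{CK22}. The main result there, \cite[Theorem 5.1]{CK22}, is an optimality system whose adjoint state tends to zero at infinity. For ball and box constraints it implies that optimal controls vanish after a finite time. The proof requires the nonlinearity to be monotone near the origin, which makes the zero state stable. We remove this requirement and determine when the decay of the adjoint state and the shutdown of the control persist.

Necessary conditions on an infinite horizon go back to Halkin \cite{Halkin}, and sparse controls for parabolic stabilization problems were analyzed in \cite{CK17}. After \cite{CK22}, the theory was extended to second order conditions, to finitely many actuators, and to problems without control cost \cite{CK23,CK24,CJ}. Unstable equations have been treated by discounting \cite{CKdisc}, for small initial data and a quadratic control cost \cite{KP}, and under detectability and stabilizability hypotheses \cite{CKds}. In \cite{OIN} the vanishing tail of a sparse control is used to reduce the horizon to a finite one. We are not aware of an earlier necessary and sufficient condition for shutdown in the problem of \cite{CK22}.

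The problem reads
\[
\mathrm{(P)}\qquad \min_{u \in \Uad} J(u) = \frac12\int_0^\infty\!\!\int_\Omega (y_u - y_d)^2\dx\dt + \kappa\int_0^\infty\|u(t)\|_{L^2(\omega)}\dt,
\]
where $\Uad = \{u \in L^\infty(0,\infty;L^2(\omega)) : u(t) \in \K \text{ for a.a. } t\}$ and $y_u$ solves
\begin{equation}
\left\{\begin{array}{l}
\displaystyle\frac{\partial y}{\partial t} - \Delta y + ay + f(x,t,y) = g + u\chi_\omega \ \text{ in } Q = \Omega\times(0,\infty),\\[1ex]
\partial_n y = 0 \ \text{ on } \partial\Omega\times(0,\infty),\quad y(0) = y_0 \ \text{ in } \Omega.
\end{array}\right.
\label{state}
\end{equation}
The set $\Omega\subset\R^n$, $1\le n\le3$, is a bounded connected Lipschitz domain, and $\omega\subset\Omega$ is measurable with $|\omega|>0$. We take $\kappa>0$, $a,y_0\in L^\infty(\Omega)$, $y_d\in L^2(Q)$, and $g\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$. The set $\K\subset L^2(\omega)$ is closed, convex, and bounded. It contains $0$, since otherwise $J\equiv\infty$. The model cases are
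\begin{equation}
\K=\{v:\|v\|_{L^2(\omega)}\le\gamma\},\ \gamma>0,\quad\text{and}\quad \K=\{v:\alpha\le v\le\beta\},\ \alpha<0<\beta.
\label{model}
\end{equation}
We say that $u$ \emph{shuts down} if $u(t)=0$ for almost all sufficiently large $t$.

Our results rest on two properties of the adjoint equation linearized at zero, in the limit $t\to\infty$: stabilizability (S) and hyperbolicity (H); see Definition \ref{DSH}. If $f$ does not depend on $t$, then (H) means that $0$ is not a Neumann eigenvalue of $-\Delta+a+\frac{\partial f}{\partial y}(\cdot,0)$. Negative eigenvalues are allowed. For $f$ satisfying \eqref{f} we prove the following.
\begin{enumerate}
\item Under (S), every local solution satisfies the qualified optimality system with a bounded adjoint state (Theorem \ref{main}). For the sets \eqref{model}, (S) always holds (Proposition \ref{cases}).
\item Under (S) and (H), the adjoint state is square integrable and tends to zero, and every local solution shuts down. The hypotheses of \cite{CK22} imply (S) and (H) for every $\K$.
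\item If (S) holds and (H) fails, then for generic feasible data no solution shuts down. If $f$ does not depend on $t$, this holds for every $\kappa$ and generic $y_d$ (Theorem \ref{gen2}). If $f$ depends on $t$, it holds for generic perturbations of $g$, provided that $\frac{\partial f}{\partial y}$ has a Lipschitz constant $\Lambda$ at $y=0$ and $\kappa\Lambda$ is small (Theorem \ref{gen1}). This covers every $\kappa$ when $f$ is a polynomial without quadratic term.
\end{enumerate}
Thus, within these classes, (H) is necessary and sufficient for shutdown for all data (Corollary \ref{iff}). Exponential decay of all unforced solutions is not sufficient (Remark \ref{example}).

The approximation by penalized finite horizon problems is taken from \cite{CK22}. The energy estimate for the adjoint states used there needs stability. We replace it by a weak observability inequality, of the kind which characterizes stabilizability in \cite{TWX}, combined with the integrability of the optimal controls. Describing hyperbolicity through limiting equations is a classical idea of Favard and of Sacker and Sell \cite{SS}. Unique continuation was used to exclude abnormal multipliers in elliptic problems in \cite{BC,Vexler}. Full observability from measurable sets was recently obtained on $C^2$ domains \cite{WZ}; we only need a qualitative interior result.

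Section \ref{S2} treats the state equation and the conditions (S) and (H). The finite horizon problems are introduced in Section \ref{S3}, and their limit is studied in Section \ref{S4}. The optimality system follows in Section \ref{S5}, and the converse results in Section \ref{S6}.

\section{The State Equation and the Limiting Adjoint Equations}
\label{S2}

We write $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\omega$, $(\cdot,\cdot)_\omega$ for those of $L^2(\omega)$. For an interval $I$ we put $\|z\|_I=\|z\|_{L^2(\Omega\times I)}$. Further, $Q_T=\Omega\times(0,T)$, $R=\sup_{v\in\K}\|v\|_\omega$, and $\Cone$ is the closed convex cone generated by $\K$. The operator $-\Delta+a$ with Neumann conditions is denoted by $A$.

A solution of a parabolic equation on an interval is a variational solution which belongs to $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ for every compact subinterval $I$. It is called \emph{bounded} if its $L^2(\Omega)$ norm is bounded in time.

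Throughout, $f:Q\times\R\to\R$ is a Carath\'eodory function, of class $C^1$ in $y$, with derivative $f_y$. We assume that there are constants $C_f\ge0$ and $C_M$, $M>0$, such that for almost all $(x,t)$
\begin{equation}
f(x,t,0)=0,\qquad f_y(x,t,y)\ge-C_f\ \ \forall y,\qquad |f_y(x,t,y)|\le C_M\ \ \forall|y|\le M.
\label{f}
\end{equation}
These properties follow from the standing assumptions of \cite{CK22}. We often omit the arguments $(x,t)$. Observe that $f(y)=dy$ with $d=\int_0^1f_y(sy)\ds\ge-C_f$.

It is standard that for $u\in\Uad$ equation \eqref{state} has a unique solution which belongs to $L^\infty(Q_T)$ for all $T<\infty$. We denote by $J_T$ the functional $J$ with the integrals restricted to $(0,T)$, and call (P) \emph{feasible} if $J\not\equiv\infty$ on $\Uad$. The next three lemmas collect standard facts in the form in which we need them.

\begin{lemma}
There is a constant $C_0$, depending only on $\Omega$, $a$, and $C_f$, such that every solution of $w'+Aw+dw=h$ on $[t-1,t]$, with $d$ essentially bounded and $d\ge-C_f$, satisfies
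\begin{equation}
\|w(t)\|_{L^\infty(\Omega)}\le C_0\big(\|w\|_{(t-1,t)}+\|h\|_{L^\infty(t-1,t;L^2(\Omega))}\big).
\label{smooth}
\end{equation}
Moreover, for all $u\in\Uad$ and $T\le\infty$,
\begin{equation}
\|y_u\|_{L^\infty(Q_T)}\le C_0\big(\|y_0\|_{L^\infty(\Omega)}+\|y_u\|_{(0,T)}+\|g\|_{L^\infty(0,\infty;L^2(\Omega))}+R\big).
\label{Linf}
\end{equation}
\end{lemma}

\begin{proof}
With the Neumann heat semigroup and $C=C_f+\|a\|_{L^\infty(\Omega)}$, the comparison principle gives for $s<t$
\[
|w(t)|\le \mathrm e^{C(t-s)}\Big(\mathrm e^{(t-s)\Delta}|w(s)|+\int_s^t\mathrm e^{(t-r)\Delta}|h(r)|\,\mathrm dr\Big).
\]
For $0<r\le1$, the norm of $\mathrm e^{r\Delta}:L^2(\Omega)\to L^\infty(\Omega)$ is at most a constant times $r^{-n/4}$ \cite[Section 2.4]{Davies}, and $n/4<1$. Averaging over $s\in(t-1,t-\frac12)$ yields \eqref{smooth}. This bounds $y_u(t)$ for $t\ge1$. For $t<1$ we take $s=0$ and use that the semigroup is contractive on $L^\infty(\Omega)$.
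\end{proof}

\begin{lemma}
Let $w_k'+Aw_k+d_kw_k=h_k$ on $[t_1,t_2]$. Suppose that, on $\Omega\times(t_1,t_2)$, $\{w_k\}$ is bounded in $L^2$, $d_k\stackrel{*}{\rightharpoonup}d$ in $L^\infty$, and $h_k\rightharpoonup h$ in $L^2$. Then a subsequence converges in $L^2(\Omega)$, locally uniformly on $(t_1,t_2]$, to a solution of $w'+Aw+dw=h$. For backward equations the same holds on $[t_1,t_2)$.
\label{compact}
\end{lemma}

\begin{proof}
The functions $z_k=(t-t_1)w_k$ vanish at $t_1$, and $z_k'+Az_k$ is bounded in $L^2$. As $A$ is self-adjoint, $\{z_k\}$ is bounded in $H^1(t_1,t_2;L^2(\Omega))\cap L^\infty(t_1,t_2;H^1(\Omega))$. Hence it is relatively compact in $C([t_1,t_2];L^2(\Omega))$. The strong convergence allows us to pass to the weak limit in $d_kw_k$.
\end{proof}

\begin{lemma}
Let $u_k\in\Uad$, let $g_k\stackrel{*}{\rightharpoonup}g$ in $L^\infty(0,\infty;L^2(\Omega))$, and let $y_k$ be the state for $(u_k,g_k)$. For a subsequence, $u_k\stackrel{*}{\rightharpoonup}u\in\Uad$ and $y_k\to y_u$ in $L^2(Q_T)$ for all $T<\infty$. If {\rm(P)} is feasible, then it has a solution.
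\label{closed}
\end{lemma}

\begin{proof}
The set $\Uad$ is weakly$^*$ sequentially compact. By Gronwall's inequality and \eqref{Linf}, $\{y_k\}$ is bounded in $L^\infty(Q_T)\cap L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. So it is relatively compact in $L^2(Q_T)$, and we can pass to the limit in \eqref{state}. Each $J_T$, and therefore $J=\sup_TJ_T$, is lower semicontinuous along such sequences. This gives the last assertion.
\end{proof}

We now describe the linearization at zero for large times.

\begin{definition}
The set $\Hull$ consists of all $c\in L^\infty(\Omega\times\R)$ for which there exist $t_k\to\infty$ and a bounded sequence $\{z_k\}\subset L^\infty(Q)$ such that, for every bounded interval $I$,
\[
z_k(t_k+\cdot)\to0\ \text{ in }L^2(\Omega\times I),\qquad [f_y(z_k)](t_k+\cdot)\stackrel{*}{\rightharpoonup}c\ \text{ in }L^\infty(\Omega\times I).
\]
The limiting adjoint equations are
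\begin{equation}
-\psi'+A\psi+c\psi=0,\qquad c\in\Hull.
\label{limit}
\end{equation}
We consider the following conditions.
\begin{itemize}
\item[\rm(S)] No equation \eqref{limit} has a nonzero bounded solution on $[0,\infty)$ with $(\psi(t),v)_\omega\ge0$ for all $t\ge0$ and $v\in\K$.
\item[\rm(H)] No equation \eqref{limit} has a nonzero bounded solution on $\R$.
\item[\rm(S$_0$)] No equation \eqref{limit} has a nonzero bounded solution on $[0,\infty)$.
\end{itemize}
\label{DSH}
\end{definition}

These conditions do not involve $\kappa$, $y_0$, $g$, or $y_d$. The set $\Hull$ is invariant under time shifts, and its elements satisfy $c\ge-C_f$. If $f_y$ is continuous at $y=0$ uniformly in $(x,t)$, then one can take $z_k=0$, because the shifts of $f_y(z_k)-f_y(0)$ are bounded and tend to zero in measure on $\Omega\times I$. Condition (S$_0$) is (S) for $\K=\{0\}$. It implies (S) for every $\K$. It also implies (H), since a solution of \eqref{limit} which vanishes at $t=0$ vanishes for $t<0$.

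\begin{lemma}
A solution of \eqref{limit} on $[0,\infty)$ which vanishes on $\omega\times(0,\infty)$ is zero.
\label{UC}
\end{lemma}

\begin{proof}
By interior regularity, $\psi$ is continuous in $Q$ and is a strong solution of $|\partial_t\psi+\Delta\psi|\le C|\psi|$. Fix $t_0>0$. We use the doubling theorem \cite[Theorem 2]{EFV}; see also \cite{AV}. After scaling it states that, if $\overline{B_{4\rho}(x_0)}\subset\Omega$ and $\psi(\cdot,t_0)\not\equiv0$ in $B_\rho(x_0)$, then there is $D<\infty$ with
\[
\int_{B_{2r}(x_0)}\psi(x,t_0)^2\dx\le D\int_{B_r(x_0)}\psi(x,t_0)^2\dx\qquad\forall r\le\rho/2.
\]
Hence a zero of infinite order of $\psi(\cdot,t_0)$ at $x_0$ forces $\psi(\cdot,t_0)=0$ in $B_\rho(x_0)$, and then in $\Omega$ by a chain of balls.

To find such a zero we adapt the density argument of \cite{dFG}. Let $x_0$ be a density point of $\omega$, let $B_r=B_r(x_0)$, and let $m(r)$ be the supremum of $|\psi|$ on $B_r\times[t_0,t_0+r^2]$. Local boundedness of solutions \cite[Chapter III]{LSU} gives for small $r$
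\[
m(r)^2\le \frac{C}{r^{n+2}}\int_{t_0}^{t_0+4r^2}\!\!\int_{B_{2r}}\psi^2\dx\dt\le C'\,\frac{|B_{2r}\setminus\omega|}{|B_{2r}|}\,m(2r)^2.
\]
The quotient of measures tends to zero. Therefore $m(r)=O(r^k)$ for every $k$.
\end{proof}

\begin{proposition}
{\rm(i)} If $\Cone=L^2(\omega)$, in particular in the cases \eqref{model}, then {\rm(S)} holds.

{\rm(ii)} Suppose, as in \cite{CK22}, that $0\le a\not\equiv0$ and that $f_y(x,t,y)\ge0$ for $|y|<m_f$, with some $m_f>0$. Then {\rm(S$_0$)} holds.

{\rm(iii)} Let $f$ be independent of $t$, and set $A_0=A+f_y(\cdot,0)$. Then {\rm(H)} holds if and only if $0$ is not an eigenvalue of $A_0$. Condition {\rm(S)} holds if and only if no eigenfunction $\xi$ with a nonpositive eigenvalue satisfies $(\xi,v)_\omega\ge0$ for all $v\in\K$.
\label{cases}
\end{proposition}

\begin{proof}
(i) The sign condition in (S) extends to all $v\in L^2(\omega)$. Thus $\psi=0$ on $\omega\times(0,\infty)$, and Lemma \ref{UC} applies.

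(ii) Since $f_y(z_k)\ge-C_f\chi_{\{|z_k|\ge m_f\}}$, every $c\in\Hull$ is nonnegative. The first eigenvalue $\zeta_1$ of $A$ is positive, and \eqref{limit} gives $\frac{d}{dt}\|\psi\|^2\ge2\zeta_1\|\psi\|^2$. So a bounded solution is zero.

(iii) By dominated convergence, $\Hull=\{f_y(\cdot,0)\}$. The bounded solutions on $[0,\infty)$ are the finite sums $\sum_{\zeta\le0}\mathrm e^{\zeta t}\xi_\zeta$ with $A_0\xi_\zeta=\zeta\xi_\zeta$. The bounded solutions on $\R$ are the elements of $\ker A_0$. If a nonzero sum $\psi$ satisfies the sign condition and $\zeta$ is its largest exponent, then so does $\xi_\zeta=\lim_{t\to\infty}\mathrm e^{-\zeta t}\psi(t)$. Conversely, an eigenfunction as in the statement yields the solution $\mathrm e^{\zeta t}\xi$, which violates (S).
\end{proof}

The last criterion is of the type introduced by Brammer \cite{Brammer} for positive controls.

\section{Penalized Finite Horizon Problems}
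\label{S3}

We call $\bar u\in\Uad$, with state $\bar y$, a \emph{local solution} of (P) if $J(\bar u)<\infty$ and there is $\varepsilon>0$ such that $J(\bar u)\le J(u)$ whenever $u\in\Uad$ and $\|y_u-\bar y\|_{L^2(Q)}\le\varepsilon$. Solutions are always understood to have finite cost. Given a local solution, we fix $\nu>2J(\bar u)/\varepsilon^2$ and consider
\[
\mathrm{(P}_T)\qquad\min_{u\in\Uad}J_T^\nu(u)=J_T(u)+\frac\nu2\|y_u-\bar y\|^2_{(0,T)}.
\]
For $\nu=1$ this is the auxiliary problem of \cite{CK22}. A large weight serves to localize, as in \cite{Vexler}. The optimality conditions are stated for a slightly larger class, which is needed in Section \ref{S6}.

\begin{lemma}
Let $\rho_1,\rho_2>0$, $z\in L^2(Q)$, and $\hat u\in\Uad$. The functional
\[
\frac{\rho_1}2\|y_u-z\|^2_{(0,T)}+\rho_2\int_0^T\|u-\hat u\|_\omega\dt
\]
has a minimizer in $\Uad$. For any minimizer $u$, let $\varphi$ solve
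\[
-\varphi'+A\varphi+f_y(y_u)\varphi=\rho_1(y_u-z)\ \text{ on }[0,T],\qquad\varphi(T)=0.
\]
Then the derivative of the first term with respect to $g$ in a direction $e\in L^\infty(0,T;L^2(\Omega))$ is $\int_0^T(\varphi,e)\dt$. Moreover, for almost all $t<T$, $u(t)$ minimizes $(\varphi(t),v)_\omega+\rho_2\|v-\hat u(t)\|_\omega$ over $v\in\K$.
\label{finite}
\end{lemma}

\begin{proof}
Existence follows from Lemma \ref{closed}. The difference quotients of the state solve linear equations whose potentials are uniformly bounded and converge in measure to $f_y(y_u)$. Hence they converge in $L^2(Q_T)$ to the solution of $w'+Aw+f_y(y_u)w=e$, $w(0)=0$. Integration by parts gives the formula for the derivative. By convexity of the second term, we obtain for all $\tilde u\in\Uad$
\[
\int_0^T\big[(\varphi,\tilde u-u)_\omega+\rho_2\|\tilde u-\hat u\|_\omega-\rho_2\|u-\hat u\|_\omega\big]\dt\ge0.
\]
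Now take $\tilde u=v$ on an arbitrary measurable set of times and $\tilde u=u$ elsewhere, with $v$ in a countable dense subset of $\K$.
\end{proof}

Up to a constant, $J_T^\nu$ has this form with $\rho_1=1+\nu$, $z=(y_d+\nu\bar y)/(1+\nu)$, $\rho_2=\kappa$, and $\hat u=0$. Let $u_T$ be a solution of (P$_T$), with state $y_T$ and adjoint state $\varphi_T$ on $[0,T]$. We set all three equal to zero for $t>T$. Then, on $[0,\infty)$,
\begin{align}
&-\varphi_T'+A\varphi_T+f_y(y_T)\varphi_T=h_T:=\chi_{(0,T)}[y_T-y_d+\nu(y_T-\bar y)],\label{adjT}\\
&(\varphi_T(t),u_T(t))_\omega+\kappa\|u_T(t)\|_\omega\le(\varphi_T(t),v)_\omega+\kappa\|v\|_\omega\quad\forall v\in\K,\ \text{a.e.}\label{minT}
\end{align}

\section{Passage to the Infinite Horizon}
\label{S4}

\subsection{The controls and the states}

\begin{theorem}
As $T\to\infty$, we have $u_T\stackrel{*}{\rightharpoonup}\bar u$ in $L^\infty(0,\infty;L^2(\omega))$ and $y_T\to\bar y$ in $L^2(Q)$. Moreover,
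\begin{equation}
\lim_{\tau\to\infty}\limsup_{T\to\infty}\int_\tau^\infty\|u_T\|_\omega\dt=0.
\label{tight}
\end{equation}
\label{conv}
\end{theorem}

\begin{proof}
We have $J_T^\nu(u_T)\le J_T^\nu(\bar u)\le J(\bar u)$. Let $\tilde u$ be a weak$^*$ limit of $u_{T_k}$ with $T_k\to\infty$. Lemma \ref{closed} gives $J_\tau^\nu(\tilde u)\le J(\bar u)$ for every $\tau$, and so
\[
J(\tilde u)+\frac\nu2\|y_{\tilde u}-\bar y\|^2_{L^2(Q)}\le J(\bar u).
\]
By the choice of $\nu$, $\|y_{\tilde u}-\bar y\|_{L^2(Q)}\le\varepsilon$. Thus $J(\tilde u)\ge J(\bar u)$, which implies $y_{\tilde u}=\bar y$ and $\tilde u=\bar u$. Consequently $u_T\stackrel{*}{\rightharpoonup}\bar u$, and $y_T\to\bar y$ in $L^2(Q_\tau)$ for each $\tau$. Next,
\begin{align*}
\limsup_{T\to\infty}\Big(\kappa\int_\tau^\infty\|u_T\|_\omega\dt+\frac\nu2\|y_T-\bar y\|^2_{(\tau,T)}\Big)&\le\limsup_{T\to\infty}\big(J_T^\nu(u_T)-J_\tau^\nu(u_T)\big)\\
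&\le J(\bar u)-J_\tau(\bar u).
\end{align*}
The right hand side tends to zero as $\tau\to\infty$. This proves \eqref{tight} and, since $\|\bar y\|_{(T,\infty)}\to0$, the convergence in $L^2(Q)$.
\end{proof}

\subsection{The adjoint states}

Put $\sigma(\psi)=\sup_{v\in\K}[-(\psi,v)_\omega]$. This function is nonnegative, positively homogeneous, and Lipschitz on $L^2(\Omega)$. For $M>0$ we consider the equations
\begin{equation}
-\varphi'+A\varphi+f_y(z)\varphi=h\ \text{ on }[0,\infty),\qquad\|z\|_{L^\infty(Q)}\le M,\quad h\in L^2(Q).
\label{adjz}
\end{equation}

\begin{lemma}
Let $M>0$. If {\rm(S)} holds, there is an integer $\ell\ge1$ such that
\begin{equation}
\|\varphi(t)\|\le\frac14\max_{[t,t+\ell]}\|\varphi\|+\ell\|h\|_{(t,t+\ell)}+\ell\int_t^{t+\ell}\sigma(\varphi(s))\ds
\label{obsS}
\end{equation}
for all $(\varphi,z,h)$ satisfying \eqref{adjz} and all $t$ with
\begin{equation}
t\ge\ell\quad\text{and}\quad\|z\|_{(t-\ell,t+\ell)}\le1/\ell.
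\label{small}
\end{equation}
If {\rm(H)} holds, the same statement is true with \eqref{obsS} replaced by
\begin{equation}
\|\varphi(t)\|\le\frac14\max_{[t-\ell,t+\ell]}\|\varphi\|+\ell\|h\|_{(t-\ell,t+\ell)}.
\label{obsH}
\end{equation}
\label{obs}
\end{lemma}

\begin{proof}
Suppose that \eqref{obsS} fails for every $\ell=k$, with data $\varphi_k,z_k,h_k,t_k$. By homogeneity we may assume $\|\varphi_k(t_k)\|=1$. Then $\psi_k=\varphi_k(t_k+\cdot)$ satisfies
\[
\max_{[0,k]}\|\psi_k\|\le4,\qquad\|h_k\|_{(t_k,t_k+k)}+\int_0^k\sigma(\psi_k)\ds\le\frac1k.
\]
The potentials $[f_y(z_k)](t_k+\cdot)$ are bounded by $C_M$. A subsequence converges weakly$^*$ on bounded intervals to some $c$, and $c\in\Hull$ by \eqref{small}. By Lemma \ref{compact} and a diagonal argument, a further subsequence of $\{\psi_k\}$ converges locally uniformly on $[0,\infty)$ to a bounded solution $\psi$ of \eqref{limit}. It satisfies $\|\psi(0)\|=1$ and $\sigma(\psi(t))=0$ for all $t\ge0$. This contradicts (S).

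If \eqref{obsH} fails for every $\ell=k$, the bounds on $\psi_k$ and on the shifts of $h_k$ hold on $[-k,k]$. The limit is then a nonzero bounded solution on $\R$, which contradicts (H).
\end{proof}

\begin{lemma}
Assume {\rm(S)}, and let $\ell$ be as in \eqref{obsS}. Let $\varphi$ be a bounded solution of \eqref{adjz}, and suppose that \eqref{small} holds for all $t\ge\tau$. Suppose also that, for some $\theta\ge0$ and $u\in\Uad$,
\[
\sigma(\varphi(t))\le\theta+\|\varphi(t)\|\,\|u(t)\|_\omega\ \text{ for a.a. }t>\tau,\qquad\int_\tau^\infty\|u\|_\omega\dt\le\frac1{4\ell}.
\]
Then
\begin{equation}
\sup_{t\ge\tau}\|\varphi(t)\|\le2\ell\big(\|h\|_{L^2(Q)}+\ell\theta\big),\qquad\sup_{t\ge0}\|\varphi(t)\|\le C\big(\|h\|_{L^2(Q)}+\theta\big),
\label{bound}
\end{equation}
where $C$ depends only on $\tau$, $\ell$, $a$, and $C_f$.
\label{apriori}
\end{lemma}

\begin{proof}
Let $X<\infty$ be the first supremum. By \eqref{obsS}, $X\le\frac14X+\ell\|h\|_{L^2(Q)}+\ell^2\theta+\frac14X$. This is the first bound. The second follows from Gronwall's inequality on $[0,\tau]$.
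\end{proof}

\begin{theorem}
Assume {\rm(S)}. For some sequence $T_k\to\infty$, the functions $\varphi_{T_k}$ converge in $L^2(\Omega)$, locally uniformly on $[0,\infty)$, to a bounded solution of
\begin{equation}
-\bar\varphi'+A\bar\varphi+f_y(\bar y)\bar\varphi=\bar y-y_d\ \text{ on }[0,\infty).
\label{adj}
\end{equation}
\label{convadj}
\end{theorem}

\begin{proof}
By Theorem \ref{conv} and \eqref{Linf}, there is $M$ with $\|y_T\|_{L^\infty(Q)}\le M$ for large $T$, and $h_T\to\bar y-y_d$ in $L^2(Q)$. Let $\ell$ correspond to $M$. Choose $\tau\ge\ell$ such that
\[
\|\bar y\|_{(\tau-\ell,\infty)}<\frac1\ell\quad\text{and}\quad\limsup_{T\to\infty}\int_\tau^\infty\|u_T\|_\omega\dt<\frac1{4\ell}.
\]
From \eqref{minT} we get $\sigma(\varphi_T)\le\kappa R+\|\varphi_T\|\,\|u_T\|_\omega$. Each $\varphi_T$ is bounded, since it vanishes for $t\ge T$. For large $T$, Lemma \ref{apriori} therefore applies with $z=y_T$ and bounds $\sup_{t\ge0}\|\varphi_T(t)\|$ independently of $T$. Since $f_y(y_T)\to f_y(\bar y)$ in measure on bounded time intervals, Lemma \ref{compact} and a diagonal argument complete the proof.
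\end{proof}

\section{The Optimality System for Problem (P)}
\label{S5}

An \emph{adjoint state} for a local solution $\bar u$ is a bounded solution $\bar\varphi$ of \eqref{adj} such that, for almost all $t$,
\begin{equation}
(\bar\varphi(t),\bar u(t))_\omega+\kappa\|\bar u(t)\|_\omega\le(\bar\varphi(t),v)_\omega+\kappa\|v\|_\omega\quad\forall v\in\K.
\label{min}
\end{equation}
Let $j$ be the norm of $L^1(0,\infty;L^2(\omega))$, let $P_\Cone$ be the projection onto $\Cone$, and set
\[
p(\psi)=\|P_\Cone(-\psi_{|\omega})\|_\omega=\max\{-(\psi,v)_\omega:v\in\Cone,\ \|v\|_\omega\le1\}.
\]
In the cases \eqref{model}, $p(\psi)=\|\psi\|_\omega$.

\begin{theorem}
Let $\K$ be given by \eqref{model} or, more generally, assume {\rm(S)}. Then every local solution $\bar u$ of {\rm(P)} has an adjoint state. Every adjoint state $\bar\varphi$ has the following properties.

{\rm(a)} There exist $\bar\lambda\in\partial j(\bar u)$ and $\bar\mu\in L^\infty(0,\infty;L^2(\omega))$ such that, for almost all $t$,
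\begin{equation}
\bar\varphi(t)_{|\omega}+\kappa\bar\lambda(t)+\bar\mu(t)=0,\qquad(\bar\mu(t),v-\bar u(t))_\omega\le0\quad\forall v\in\K.
\label{mult}
\end{equation}
Moreover,
\begin{equation}
\limsup_{t\to\infty}p(\bar\varphi(t))\le\kappa.
\label{trans}
\end{equation}

{\rm(b)} If {\rm(H)} holds, then $\bar\varphi\in L^2(0,\infty;H^1(\Omega))$ and $\lim_{t\to\infty}\|\bar\varphi(t)\|=0$.

{\rm(c)} If {\rm(S$_0$)} holds, then $\bar\varphi$ is the only bounded solution of \eqref{adj}. If $\Cone=L^2(\omega)$, then $\bar\lambda$ and $\bar\mu$ are determined by $\bar u$ and $\bar\varphi$.
\label{main}
\end{theorem}

\begin{proof}
Take $\bar\varphi$ from Theorem \ref{convadj}. We integrate \eqref{minT} over a bounded measurable set of times and let $T=T_k\to\infty$. The adjoint states converge strongly, the controls converge weakly, and the norm term is weakly lower semicontinuous. Hence \eqref{min} holds after integration over any such set. Letting $v$ range over a countable dense subset of $\K$, we obtain \eqref{min}. From now on, $\bar\varphi$ is any adjoint state.

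(a) If $\bar u(t)\ne0$, put $\bar\lambda(t)=\bar u(t)/\|\bar u(t)\|_\omega$. Otherwise put $\bar\lambda(t)=\kappa^{-1}P_\Cone(-\bar\varphi(t)_{|\omega})$. Define $\bar\mu$ by the equality in \eqref{mult}. In the first case, the inequality in \eqref{mult} is the first order condition for \eqref{min}. In the second case, \eqref{min} says that $p(\bar\varphi(t))\le\kappa$. Thus $\|\bar\lambda(t)\|_\omega\le1$, and $\bar\mu(t)$ lies in the polar cone of $\Cone$ by Moreau's decomposition. This proves $\bar\lambda\in\partial j(\bar u)$ and \eqref{mult}.

Let $t_k\to\infty$. By Lemma \ref{compact}, a subsequence of $\bar\varphi(t_k+\cdot)$ converges in $C([0,1];L^2(\Omega))$ to some $\psi$. For $v\in\K$, \eqref{min} gives
\[
-(\bar\varphi(t),v)_\omega-\kappa\|v\|_\omega\le\|\bar\varphi(t)\|\,\|\bar u(t)\|_\omega,
\]
and the right hand side is integrable on $(0,\infty)$. We average over $(t_k,t_k+s)$, let $k\to\infty$, and then let $s\to0$. The result is $-(\psi(0),v)_\omega\le\kappa\|v\|_\omega$ for all $v\in\K$, that is, $p(\psi(0))\le\kappa$. This proves \eqref{trans}.

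(b) Take $\ell$ from \eqref{obsH} for some $M\ge\|\bar y\|_{L^\infty(Q)}$, and $\tau\ge\ell$ with $\|\bar y\|_{(\tau-\ell,\infty)}\le1/\ell$. Let $m_i$ be the maximum of $\|\bar\varphi\|$ on $[\tau+i\ell,\tau+(i+1)\ell]$. For $i\ge1$, \eqref{obsH} yields
\[
m_i\le\tfrac14(m_{i-1}+m_i+m_{i+1})+\ell\|\bar y-y_d\|_{(\tau+(i-1)\ell,\tau+(i+2)\ell)}.
\]
Hence $X_k=(\sum_{i=1}^km_i^2)^{1/2}$ satisfies
\[
X_k\le\tfrac34X_k+\tfrac14(m_0+m_{k+1})+\sqrt3\,\ell\|\bar y-y_d\|_{L^2(Q)}.
\]
As $\{m_i\}$ is bounded, it follows that $\sum_im_i^2<\infty$. So $\bar\varphi\in L^2(Q)$ and $\|\bar\varphi(t)\|\to0$. Testing \eqref{adj} with $\bar\varphi$ gives $|\nabla\bar\varphi|\in L^2(Q)$.

(c) Apply Lemma \ref{apriori} to the difference of two bounded solutions, with $\{0\}$ in place of $\K$ and with $z=\bar y$, $h=0$, $\theta=0$, $u=0$. The difference is zero. Finally, $\bar\lambda\in\partial j(\bar u)$ determines $\bar\lambda(t)$ where $\bar u(t)\ne0$. If $\Cone=L^2(\omega)$, then \eqref{mult} forces $\bar\mu(t)=0$ where $\bar u(t)=0$.
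\end{proof}

By Proposition \ref{cases}(ii), this theorem contains \cite[Theorem 5.1]{CK22}. The sparsity results of \cite{CK22} extend as follows.

\begin{corollary}
Assume {\rm(S)}, and let $\bar u$ be a local solution with adjoint state $\bar\varphi$. For almost all $t$,
\[
p(\bar\varphi(t))<\kappa\ \Longrightarrow\ \bar u(t)=0\ \Longrightarrow\ p(\bar\varphi(t))\le\kappa.
\]
If $\bar u$ does not shut down, then equality holds in \eqref{trans}. If {\rm(H)} holds, then $\bar u$ shuts down.
\label{sparse}
\end{corollary}

\begin{proof}
Taking $v=0$ in \eqref{min} gives $\kappa\|\bar u(t)\|_\omega\le p(\bar\varphi(t))\|\bar u(t)\|_\omega$, which is the first implication. The second was noted in the previous proof. The remaining assertions follow from the first implication, \eqref{trans}, and Theorem \ref{main}(b).
\end{proof}

\begin{remark}
1) For general $\K$, condition {\rm(S)} cannot simply be omitted. Take $\omega=\Omega=(0,1)$, $\K=\{0\le v\le1\}$, $y_d=-1/(1+t)$, and $a=f=g=y_0=0$. The mean of $y_u$ is nondecreasing, so only $u=0$ has finite cost. The mean of any solution of \eqref{adj} is a constant minus $\log(1+t)$. Hence \eqref{min} fails for $v=1$ and large $t$.

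2) Without {\rm(S$_0$)} the adjoint state need not be unique. Let $f$ be independent of $t$, let $A_0\xi=\zeta\xi$ with $\zeta\le0$ and $\|\xi\|=1$, and let $g=y_0=y_d=0$. Then $\delta\mathrm e^{\zeta t}\xi$ is an adjoint state for $\bar u=0$ whenever $|\delta|\le\kappa$.
\end{remark}

\section{Necessity of Hyperbolicity}
\label{S6}

We first perturb the right hand side of \eqref{state}. Consider the Banach space
\[
\Gs=L^1(0,\infty;L^2(\Omega))\cap L^\infty(0,\infty;L^2(\Omega))\subset L^2(Q)
\]
with the sum of the two norms. For $e\in\Gs$, let (P$^e$) be problem (P) with $g+e$ in place of $g$. Let $V(e)$ be its infimum, and set $\mathcal O=\{e\in\Gs:V(e)<\infty\}$.

\begin{proposition}
If {\rm(S)} holds, then $\mathcal O$ is open and $V$ is upper semicontinuous on $\mathcal O$.
\label{open}
\end{proposition}

\begin{proof}
Since $g$ is arbitrary, it suffices to argue at $e=0$, assuming $V(0)<\infty$. Let $\bar u$ solve (P), with state $\bar y$. Fix $T>0$ and $e$ with $\|e\|_\Gs\le1$. Denote by $y_{u,s}$ the state for $(u,g+se)$, and define
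\[
m(s)=\min_{u\in\Uad}\Big\{\frac12\|y_{u,s}-\bar y\|^2_{(0,T)}+\int_0^T\|u-\bar u\|_\omega\dt\Big\},\qquad s\in[0,1].
\]
Then $m(0)=0$. By Gronwall's inequality, $y_{u,s}$ is bounded in $L^2(Q_T)$ and Lipschitz in $s$, uniformly in $u$. Hence $m$ is continuous.

By \eqref{Linf}, all states with $\frac12\|y_{u,s}-\bar y\|^2_{(0,T)}\le1$ are bounded in $L^\infty(Q_T)$ by a constant $M$ independent of $T$, $s$, and $e$. Take the corresponding $\ell$ from \eqref{obsS}, put $\delta=1/(8\ell^2)$, and choose $\tau\ge\ell$ with
\[
\|\bar y\|_{(\tau-\ell,\infty)}\le\frac1{2\ell},\qquad\int_\tau^\infty\|\bar u\|_\omega\dt\le\frac1{8\ell}.
\]
Suppose that $m(s)\le\delta$. Take a minimizer $u$, its state $y$, and the function $\varphi$ of Lemma \ref{finite}, all set to zero for $t>T$. Then
\[
\|y\|_{(\tau-\ell,\infty)}\le\frac1\ell,\qquad\int_\tau^\infty\|u\|_\omega\dt\le\frac1{4\ell},\qquad\sigma(\varphi)\le2R+\|\varphi\|\,\|u\|_\omega.
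\]
Lemma \ref{apriori} gives $\sup_t\|\varphi(t)\|\le C_1$, with $C_1$ independent of $T$, $s$, and $e$. We keep $u$ fixed and vary $s$. By Lemma \ref{finite}, the upper right Dini derivative of $m$ is at most $C_1\|e\|_\Gs$ at every $s<1$ with $m(s)\le\delta$.

If $C_1\|e\|_\Gs<\delta$, then $m$ can never reach the value $\delta$, and so $m(1)\le C_1\|e\|_\Gs$. Letting $T\to\infty$ and using Lemma \ref{closed}, we find $u\in\Uad$ with
\[
\frac12\|y_{u,1}-\bar y\|^2_{L^2(Q)}+j(u-\bar u)\le C_1\|e\|_\Gs.
\]
Thus $V(e)<\infty$ for small $e$, and $\limsup_{e\to0}V(e)\le V(0)$.
\end{proof}

For time dependent nonlinearities we assume that, for some $\Lambda\ge0$ and $\eta>0$,
\begin{equation}
|f_y(x,t,y)-f_y(x,t,0)|\le\Lambda|y|\quad\text{for }|y|\le\eta\text{ and a.a. }(x,t)\in Q.
\label{Lip}
\end{equation}
A subset of a complete metric space is \emph{meagre} if it is a countable union of nowhere dense sets. By Baire's theorem, such a set contains no nonempty open set.

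\begin{theorem}
Suppose that {\rm(S)} holds and {\rm(H)} fails. There is $b>0$, depending only on $\Omega$, $\omega$, $a$, $f$, and $\K$, with the following property. If \eqref{Lip} holds and $\kappa\Lambda<b$, then, for any $y_0$, $g$, and $y_d$, the set of $e\in\mathcal O$ for which some solution of {\rm(P$^e$)} shuts down is meagre in $\Gs$.
\label{gen1}
\end{theorem}

\begin{proof}
We add a small pulse at a late time and show that cancelling it with the control is cheaper than leaving it alone.

\emph{Step 1: choice of $b$.} Let $\psi$ be a nonzero bounded solution of \eqref{limit} on $\R$ for some $c\in\Hull$. By \eqref{smooth}, applied after reversing time, $\psi\in L^\infty(\Omega\times\R)$. We normalize it so that $\|\psi\|_{L^\infty(\Omega\times\R)}=1$. By (S) and the shift invariance of $\Hull$, we may assume that $(\psi(0),v)_\omega<0$ for some $v\in\K$. Hence there are $b>0$ and $s\in(0,1]$ with
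\begin{equation}
-(\psi(t),v)_\omega\ge b\|v\|_\omega\quad\forall t\in[0,s].
\label{b}
\end{equation}
Now assume \eqref{Lip} and $\kappa\Lambda<b$. Then $c$ is the weak$^*$ limit, on bounded intervals, of $c_k=f_y(\cdot,t_k+\cdot,0)$ for some $t_k\to\infty$.

\emph{Step 2: reduction.} For $N\in\mathbb N$, let $F_N$ be the set of $e\in\mathcal O$ such that (P$^e$) has a solution vanishing for $t>N$. This set is relatively closed in $\mathcal O$. Indeed, if $F_N\ni e_k\to e\in\mathcal O$, then a weak$^*$ limit of the corresponding solutions vanishes for $t>N$. By Lemma \ref{closed} and Proposition \ref{open}, its cost in (P$^e$) is at most $\limsup_kV(e_k)\le V(e)$.

It remains to prove that $F_N$ has no interior point. Suppose that it has one. After changing $g$, we may assume that this point is $0$. Let $\bar u$ be a solution of (P) which vanishes for $t>N$.

\emph{Step 3: the response to a late pulse.} For $r\in(0,1)$ put $\rho=rs\|v\|_\omega$ and
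\[
v_k=rv\chi_{(t_k,t_k+s)},\qquad e_k=-v_k\chi_\omega.
\]
Since $\|e_k\|_\Gs\le2r\|v\|_\omega$, we can fix $r$ so small that $e_k\in F_N$ for all $k$ and
\begin{equation}
C_0\big(\sqrt{2\kappa\rho}+r\|v\|_\omega\big)<\eta.
\label{r}
\end{equation}
If $t_k>N$, then $\bar u+v_k\in\Uad$, and its state in (P$^{e_k}$) is the state of $\bar u$ in (P). Therefore
\begin{equation}
V(e_k)\le V(0)+\kappa\rho.
\label{upper}
\end{equation}
Let $u_k$ be a solution of (P$^{e_k}$) vanishing for $t>N$, with state $y_k$. By \eqref{upper} and \eqref{Linf}, $\{y_k\}$ is bounded in $L^2(Q)$, and $\|y_k\|_{L^\infty(Q)}\le M$ for some $M$. As $e_k\stackrel{*}{\rightharpoonup}0$, Lemma \ref{closed} gives a subsequence with $u_k\stackrel{*}{\rightharpoonup}\tilde u$ and $y_k\to y_{\tilde u}$ in every $L^2(Q_\tau)$.

Set $w_k=y_k(t_k+\cdot)$ and $d_k=\int_0^1f_y(\cdot,t_k+\cdot,\vartheta w_k)\,\mathrm d\vartheta$. The shifts of $g$ and $y_d$ by $t_k$ tend to zero in $L^2$ on bounded intervals. For a further subsequence, $d_k\stackrel{*}{\rightharpoonup}d\ge-C_f$ on bounded intervals. By Lemma \ref{compact}, we may also assume that $w_k$ converges in $L^2(\Omega)$, locally uniformly on $\R$, to a solution of
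\begin{equation}
w'+Aw+dw=-rv\chi_\omega\chi_{(0,s)}.
\label{w}
\end{equation}
We now split the cost in the manner of concentration compactness \cite{Lions}. For fixed $\tau$ and large $k$, the intervals $(0,\tau)$ and $(t_k-\tau,t_k+\tau)$ are disjoint. Hence
\[
\liminf_{k\to\infty}V(e_k)\ge J_\tau(\tilde u)+\frac12\|w\|^2_{(-\tau,\tau)}.
\]
Let $\tau\to\infty$. Since $J(\tilde u)\ge V(0)$, \eqref{upper} yields
\begin{equation}
\|w\|^2_\R\le2\kappa\rho.
\label{wsmall}
\end{equation}

\emph{Step 4: testing with $\psi$.} By \eqref{smooth}, \eqref{r}, and \eqref{wsmall}, we have $\|w\|_{L^\infty(\Omega\times\R)}<\eta$. From \eqref{Lip},
\[
|d_k-c_k|\le\frac\Lambda2|w_k|+2C_M\chi_{\{|w_k|>\eta\}}.
\]
On bounded intervals the right hand side converges in $L^1$ to $\frac\Lambda2|w|$. Thus $|d-c|\le\frac\Lambda2|w|$. Equations \eqref{limit} and \eqref{w} give
\[
\frac{d}{dt}(w,\psi)=-r\chi_{(0,s)}(\psi,v)_\omega-((d-c)w,\psi).
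\]
By \eqref{wsmall}, $(w,\psi)$ tends to zero along suitable sequences $t\to\pm\infty$. Integrating between them and using \eqref{b}, we arrive at
\[
b\rho\le\int_\R((d-c)w,\psi)\dt\le\frac\Lambda2\|w\|^2_\R\le\kappa\Lambda\rho.
\]
This contradicts $\kappa\Lambda<b$.
\end{proof}

The constant $b$ does not depend on the pair $(\Lambda,\eta)$. Therefore the theorem applies to every $\kappa>0$ if
\begin{equation}
f_y(x,t,y)-f_y(x,t,0)=o(|y|)\quad\text{as }y\to0,\text{ uniformly in }(x,t).
\label{flat}
\end{equation}
For time independent $f$, neither \eqref{Lip} nor a restriction on $\kappa$ is needed if the target is perturbed instead.

\begin{theorem}
Let $f$ be independent of $t$, let {\rm(S)} hold, and let $0$ be an eigenvalue of $A_0$. Fix any $\kappa>0$, and any $y_0$ and $g$ for which {\rm(P)} is feasible. Then the set of $y_d$ for which some solution of {\rm(P)} shuts down is meagre in $L^2(Q)$.
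\label{gen2}
\end{theorem}

\begin{proof}
Let $F_N$ be the set of targets for which some solution vanishes for $t>N$. The set of controls with finite cost does not depend on $y_d$, and the cost of each of them is continuous in $y_d$. Hence the infimum is upper semicontinuous in $y_d$, and $F_N$ is closed as in Step 2 above. Suppose that $F_N$ contains a closed ball with center $y_d$ and radius $r>0$.

Choose $\xi\in\ker A_0$ with $\|\xi\|=1$. For $L\ge1$ and $k\in\mathbb N$ put
\[
y_d^k=y_d+\frac r{\sqrt L}\,\xi\chi_{(k,k+L)}\in F_N.
\]
Let $u_k$ be a solution for this target which vanishes for $t>N$, with state $y_k$ and adjoint state $\varphi_k$. Comparison with a fixed control of finite cost, together with \eqref{Linf}, gives
\[
\|y_k-y_d^k\|_{L^2(Q)}\le B_0,\qquad\|y_k\|_{L^\infty(Q)}\le M,
\]
with $B_0$ and $M$ independent of $k$ and $L$. We fix $L$ and claim that
\begin{equation}
\lim_{t\to\infty}\sup_k\|y_k(t)\|=0.
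\label{unif}
\end{equation}

Take any indices $k_i$ and times $t_i\to\infty$. By Lemma \ref{compact}, a subsequence of $y_{k_i}(t_i+\cdot)$ converges in $L^2(\Omega)$, locally uniformly on $\R$. The limit $w$ belongs to $(L^2\cap L^\infty)(\Omega\times\R)$ and solves $w'+Aw+f(x,w)=0$. Testing with $w$ shows that $w\in L^2(\R;H^1(\Omega))$. Hence the energy
\[
E(t)=\int_\Omega\Big[\frac12|\nabla w|^2+\frac a2w^2+\int_0^wf(x,s)\ds\Big]\dx
\]
is integrable on $\R$. By maximal regularity, $E$ is locally absolutely continuous with $E'=-\|w'\|^2$. A monotone integrable function on $\R$ is zero. Thus $w'=0$, and so $w=0$. This proves \eqref{unif}.

Let $\ell$ correspond to $M$ in \eqref{obsS}. By \eqref{unif} and \eqref{min}, Lemma \ref{apriori} applies to $\varphi_k$ with $\theta=\kappa R$ and some $\tau\ge N$ independent of $k$. It gives
\[
\sup_{t\ge\tau}\|\varphi_k(t)\|\le B:=2\ell(B_0+\ell\kappa R),
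\]
and $B$ does not depend on $L$. Testing the adjoint equation with $\xi$ on $(k,k+L)$, we get
\[
r\sqrt L=(\varphi_k(k+L)-\varphi_k(k),\xi)+\int_k^{k+L}\big[(y_k-y_d,\xi)-([f_y(y_k)-f_y(0)]\xi,\varphi_k)\big]\dt.
\]
The integral tends to zero as $k\to\infty$, by \eqref{unif} and dominated convergence. Hence $r\sqrt L\le2B$ for every $L$, which is impossible.
\end{proof}

\begin{corollary}
Let $\K$ be given by \eqref{model} or, more generally, assume {\rm(S)}. Suppose that $f$ is independent of $t$ or satisfies \eqref{Lip}. Then the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] Condition {\rm(H)} holds.
\item[\rm(ii)] For all $(\kappa,y_0,g,y_d)$, every local solution has an adjoint state with $\|\bar\varphi(t)\|\to0$ as $t\to\infty$.
\item[\rm(iii)] For all $(\kappa,y_0,g,y_d)$, every local solution shuts down.
\item[\rm(iv)] For all $(\kappa,y_0,g,y_d)$ for which {\rm(P)} is feasible, some solution shuts down.
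\end{itemize}
If $f$ is independent of $t$ or satisfies \eqref{flat}, the equivalence also holds for each fixed $\kappa>0$.
\label{iff}
\end{corollary}

\begin{proof}
Theorem \ref{main}, Corollary \ref{sparse}, and Lemma \ref{closed} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Suppose that (H) fails. Problem (P) is feasible for $y_0=0$ and $g=0$. For these data, $\mathcal O$ is nonempty, and it is open by Proposition \ref{open}. Baire's theorem and Theorem \ref{gen1} or Theorem \ref{gen2} now provide feasible data for which no solution shuts down. In the last two cases of the statement, $\kappa$ can be prescribed.
\end{proof}

\begin{remark}
Let $\K$ be given by \eqref{model}, let $a=0$, and let
\[
f(x,t,y)=q(t)y+y^3,\qquad q(t)=1+\sin\log(1+t).
\]
This nonlinearity is monotone in $y$. Since $\int_0^tq\ds\ge(1-2^{-1/2})t-1$, every solution of \eqref{state} with $g=0$ and $u=0$ decays exponentially. However, $\Hull$ consists of the constants in $[0,2]$, and $\psi=1$ solves \eqref{limit} for $c=0$. Thus {\rm(H)} fails, while \eqref{flat} holds. For every $\kappa>0$ and all $e\in\mathcal O$ outside a meagre set, no solution of {\rm(P$^e$)} shuts down. By Corollary \ref{sparse}, every corresponding adjoint state satisfies $\limsup_{t\to\infty}\|\bar\varphi(t)\|_\omega=\kappa$.
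\label{example}
\end{remark}

For time dependent $f$, we do not know whether (H) remains necessary if \eqref{Lip} is dropped, or if $\kappa$ is fixed and $\kappa\Lambda$ is large.

\end{document}
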